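# Reduced-Order Neural Network Synthesis with Width- and Depth-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large neural network can be replaced by a smaller one on limited hardware only if the two agree on every admissible input. Drummond, Turner and Duncan gave a matrix inequality that certifies such agreement, but no bound on the number of neurons needed. Here such a bound is proved. Every ReLU network with $n_x$ inputs and path norm $V$, whatever its width and depth, is shown to be uniformly within $\varepsilon V$ of a feed-forward ReLU network with $n_x\exp(O(\log^3(1/\varepsilon)))$ neurons and $O(\log^2(1/\varepsilon))$ layers. For fixed depth and any 1-Lipschitz activation function, a second construction achieves the order $\varepsilon^{-2}$, up to logarithms, in place of the earlier $\varepsilon^{-2l}$ for $l$ hidden layers. Both networks are generated by sampling from the weights, without data. An example shows that quadratic-constraint certificates can need exponentially many neurons for the same accuracy.

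## I. Introduction

Running a trained network on an embedded device often requires a substitute with fewer neurons. If the substitute acts on a physical system, its error should be controlled in the worst case. Drummond, Turner and Duncan [1] posed this as a synthesis problem, using the quadratic constraints of [2]. Their Theorem 1 states that, if a certain matrix inequality is feasible, then the full-order network $f$ and the reduced-order network $g$ satisfy

$$\|f(x)-g(x)\|_2^2\le\gamma_x\|x\|_2^2+\gamma \tag{1}$$

on a hyper-rectangle. The order of $g$ is found by trial, with no guarantee that a small order will succeed.

Guarantees on the order are usually stated for an error $\varepsilon V$, where $V$ is the path norm [3]. For one hidden layer, $O(\varepsilon^{-2})$ neurons suffice in mean square [4]. For ReLU networks with $l$ hidden layers, the closest earlier result is that of E and Wojtowytsch [5, Theorem 3.6], which uses $(Cl/\varepsilon)^{2l}$ neurons, again in mean square. The path sampling of Barron and Klusowski [6] depends polynomially on $l$, but its mean-square bounds involve subnetwork variations that can grow with the widths when $V$ is fixed.

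Worst-case bounds have been obtained for layer-wise coresets [7], for networks with dense weights [8], and for mean-field networks, with a size whose exponent grows with $l$ [9]. For analytic activations, [10] obtains widths $O(\log^{n_x}(1/\varepsilon))$ with network-dependent constants, and leaves the ReLU open. All of these orders grow with the depth of $f$. Depth is known to have a limited effect when $n_x=1$ [11], and under Schatten-norm constraints on the layers [12]. Approximating $f$ merely as a Lipschitz function also removes the depth, at a cost exponential in $n_x$.

*Contribution.* The conditional guarantee of [1] is replaced by a priori bounds on the order.

1. For the ReLU, the order is linear in $n_x$, quasi-polynomial in $1/\varepsilon$, and independent of both the width and the depth of $f$ (Theorem 1). To my knowledge, this is the first bound of its kind.
2. For any 1-Lipschitz activation and any fixed depth, the one-hidden-layer rate $\varepsilon^{-2}$ is recovered up to logarithms, in the worst-case norm (Theorem 2).
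3. Neither result can be obtained from the matrix inequality of [1], even if its non-convex form is solved globally (Proposition 1).

The proof of Theorem 1 treats the whole network as one equation, solves it by a few Newton steps, and turns each step into three layers of neurons. Several ideas are borrowed. The Markov chain defined by the weights is from [6]. The leak introduced in Lemma 1 is a form of the penalty method for optimal stopping [13]. The Newton step is entropy-regularised policy iteration [14], [15], which has been studied for stopping games in [16], and the schedule imitates short-step interior-point methods [17]. Nesting simulations over iterations rather than over time appears in [18]. Theorem 2 adapts multilevel Monte Carlo [19] for repeatedly nested expectations [20], [21]; the addition made here is its realisation as a network with a uniform error bound.

### A. Notation

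Absolute values and inequalities of vectors and matrices are element-wise, $A^\pm=(|A|\pm A)/2$, and $\mathbf 1$ is the vector of ones. Logarithms are natural. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants, which may change between occurrences. Lipschitz constants refer to the norm $\|\cdot\|_\infty$ on the input. Running times count real arithmetic operations, evaluations of elementary functions and random draws.

### B. Neural networks

The activation $\phi$ acts element-wise, is 1-Lipschitz and satisfies $\phi(0)=0$. This covers the ReLU $\max(s,0)$, tanh, the shifted sigmoid and the ELU. The full-order network has $N$ neurons in $l$ hidden layers:

$$x^0=x\in\mathbb R^{n_x},\qquad x^{k+1}=\phi(W^kx^k+b^k),\qquad f(x)=W^lx^l+b^l\in\mathbb R^{n_f}. \tag{2}$$

The reduced-order network $g$ has the same form, with $M$ neurons in $\lambda$ hidden layers.

## II. Problem statement

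An affine change of variables, absorbed into $W^0$ and $b^0$, turns the input hyper-rectangle into $\mathcal X=[-1,1]^{n_x}$.

**Definition 1 (Path norm).** Let $v^0=\mathbf 1$ and $v^{k+1}=|W^k|v^k+|b^k|$. The path norm of (2) is $V=\sum_i\|W^l_{:,i}\|_2\,v^l_i$.

It is assumed that $V>0$, since otherwise $f$ is constant. The problem is to find a small network $g$ with

$$\|f(x)-g(x)\|_2\le\varepsilon V\qquad\forall x\in\mathcal X, \tag{3}$$

which is (1) with $\gamma_x=0$ and $\gamma=\varepsilon^2V^2$.

Since $|x^k|\le v^k$ on $\mathcal X$, neurons with $v_i=0$ can be deleted. Number the others layer by layer, and divide the input and output of neuron $i$ by $v_i$. This gives

$$y=Ah+c(x),\qquad h_i=\phi_i(y_i),\qquad c(x)=Bx+c(0), \tag{4}$$

where $\phi_i(s)=\phi(v_is)/v_i$ is 1-Lipschitz. For the ReLU, $\phi_i=\phi$. The output becomes

$$f(x)=b^l+V\sum_i\pi_ie_ih_i(x), \tag{5}$$

where $\pi$ is a probability vector on the last hidden layer and the $e_i$ are unit vectors. The rescaled system has the following property.

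**Definition 2 (Normalised network).** A system (4) is *normalised* if $A$ is strictly lower triangular and

$$|A|\mathbf 1+\kappa\le\mathbf 1,\qquad\text{where }\kappa=|B|\mathbf 1+|c(0)|.$$

It has *depth at most* $d$ if $|A|^d=0$.

In a normalised network, $|c(x)|\le\kappa$ on $\mathcal X$, and induction over the neurons gives $|h|\le|y|\le\mathbf 1$.

## III. Approximation bounds

This section collects the three approximations behind the main result. Throughout, $\phi$ is the ReLU and

$$\delta\in(0,\tfrac12],\qquad T=1+\delta^{-2},\qquad d=\lceil T\log(T/\delta)\rceil,\qquad\sigma=1+\log d. \tag{6}$$

### A. Approximation bound: Depth

The first step removes the dependence on $l$.

**Lemma 1.** From any normalised ReLU network with $N$ neurons one can compute, in time polynomial in $N$, $n_x$ and $d$, a normalised ReLU network of depth at most $d$ with the following property. Each original neuron $i$ has a counterpart $i'$ whose output satisfies $|h_i(x)-h'_{i'}(x)|\le2\delta$ on $\mathcal X$.

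*Proof.* Given in Appendix 1. ∎

### B. Approximation bound: Activation functions

Sampling the $d$ remaining layers one after another would still cost exponentially many neurons in $d$. The next lemma is what avoids this. It says that disturbances do not accumulate with depth if each is proportional to the fraction of the signal that its neuron blocks.

**Lemma 2.** Consider a normalised network of depth at most $d$, a diagonal matrix $\Theta$ with entries in $[0,1]$, and $a,a'\ge0$. If

$$\xi=A\Theta\xi+Ar,\qquad|r_i|\le a(1-\Theta_{ii})+a'\quad\forall i,$$

then $\|\xi\|_\infty\le a+a'd$.

*Proof.* Split $r=r'+r''$ with $|r'_i|\le a(1-\Theta_{ii})$ and $|r''_i|\le a'$, and split $\xi=\xi'+\xi''$ accordingly. By induction on $i$,

$$|\xi'_i|\le\sum_{j<i}|A_{ij}|\big(\Theta_{jj}a+(1-\Theta_{jj})a\big)\le a.$$

Also $|\xi''|\le\sum_{t=1}^{d-1}|A|^t|r''|\le a'd\,\mathbf 1$. ∎

The ReLU is now smoothed. For $\eta>0$, define

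$$\phi_\eta(s)=\eta\log(1+e^{s/\eta}),\qquad\theta(a)=\frac1{1+e^{-a}},\qquad\chi(a)=\log(1+e^a)-a\theta(a).$$

Here $\chi(a)\in[0,\log2]$ is the binary entropy of $\theta(a)$. Let $y^\eta(x)$ solve $y^\eta=A\phi_\eta(y^\eta)+c(x)$, and put $y^0=y$. The Newton step for this equation from a point $z$ is the solution $z^+=\mathcal N_\eta(z)$ of

$$z^+=A\big[\phi_\eta(z)+\Theta(z^+-z)\big]+c=A\Theta z^++\eta A\chi(z/\eta)+c, \tag{7}$$

where $\Theta=\operatorname{diag}\theta(z/\eta)$.

**Lemma 3.** For a normalised network of depth at most $d$ and any $x\in\mathcal X$:

(i) $\|y^\eta-y^{\eta'}\|_\infty\le\sigma|\eta-\eta'|$ for all $\eta,\eta'\ge0$;

(ii) if $\eta>0$ and $\|z-y^\eta\|_\infty\le\eta/2$, then $\|\mathcal N_\eta(z)-y^\eta\|_\infty\le0.21\eta$.

*Proof.* Given in Appendix 2. ∎

### C. Approximation bound: A single neuron

Lemma 3 allows $\eta$ to shrink by a factor $1-1/(8\sigma)$ per Newton step, so $O(\log^2(1/\delta))$ steps reach accuracy $\delta$. Each step solves a linear system, which can be done by averaging over random paths.

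**Lemma 4.** There is a number $S=\exp(O(\log^3(1/\delta)))$ such that, for each neuron $i$ of a normalised ReLU network of depth at most $d$, one can sample a feed-forward ReLU network $Z_i$ with

$$\mathbb E\,|Z_i(x)-y_i(x)|\le2\delta\qquad\forall x\in\mathcal X.$$

Every realisation has the same number $O(\log^2(1/\delta))$ of hidden layers and at most $S$ neurons. On $\mathcal X$ it is $S$-Lipschitz and satisfies $|Z_i|\le5d$.

*Proof.* Given in Appendix 3. ∎

## IV. Synthesis of the reduced-order neural network

The main result follows by averaging independent copies of these networks.

> **Algorithm 1: Synthesis by sampled Newton steps**
>
> *Input:* a ReLU network $f$, a tolerance $\varepsilon$ and a failure probability $\rho$.
>
> 1. Write $f$ in the form (4)–(5) and apply Lemma 1 with $\delta=\varepsilon/6$.
> 2. Independently for $r=1,\dots,m$, with $m$ given by (17), draw $i_r$ from $\pi$. Then draw the network $Z^{(r)}$ of Lemma 4 for the counterpart of $i_r$.
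> 3. Return $g(x)=b^l+\frac Vm\sum_{r=1}^me_{i_r}\phi\big(Z^{(r)}(x)\big)$.

**Theorem 1.** Let $f$ be a ReLU network (2) of any width and depth, and let $\varepsilon,\rho\in(0,\frac12]$. Algorithm 1 returns a feed-forward ReLU network $g$ with

$$\lambda\le C\log^2\frac1\varepsilon,\qquad M\le\Big(n_x+\log\frac1\rho\Big)\exp\Big(C\log^3\frac1\varepsilon\Big), \tag{8}$$

which satisfies (3) with probability at least $1-\rho$. The running time is polynomial in $N$, $n_f$ and the bound on $M$. In particular, a network satisfying (3) with $M\le n_x\exp(C\log^3(1/\varepsilon))$ always exists.

*Proof.* Given in Appendix 4. ∎

When the depth is moderate, the dependence on $\varepsilon$ can be improved and other activations can be allowed.

**Theorem 2.** Let $f$ be a network (2) whose activation is 1-Lipschitz with $\phi(0)=0$. Let $\varepsilon,\rho\in(0,\frac12]$ and $\bar n=n_x+n_f+\log(1/\rho)$. One can sample a feed-forward network $g$ with the same activation, at most $l$ hidden layers and

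$$M\le\frac{\bar n}{\varepsilon^2}\Big(C\log\frac{\bar n}\varepsilon+Cl\log(2l)\Big)^{2l+1}, \tag{9}$$

which satisfies (3) with probability at least $1-\rho$. The running time is polynomial in $N$ and the bound on $M$.

*Proof.* Given in Appendix 5. ∎

**Remark 1.** Linear growth in $n_x$ is necessary. Take $f(x)=n_x^{-1}\sum_i\max(x_i,0)$, for which $V=1$. A network $g$ with $M<n_x$ neurons is constant on the kernel of its first weight matrix, which has dimension at least $n_x-M$. An extreme point $x$ of the intersection of this kernel with $\mathcal X$ has at least $n_x-M$ coordinates equal to $\pm1$. Hence $f(x)+f(-x)-2f(0)\ge1-M/n_x$, and (3) forces $M\ge(1-4\varepsilon)n_x$.

**Remark 2.** The probability $\rho$ refers only to the sampling: a successful draw satisfies (3) for all inputs at once. Unlike [1], the method does not return a certificate for the particular draw. The constants are also large, as $V$ may be, so the programme of [1] can be preferable for small networks.

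## V. Example

The following example separates these theorems from the approach of [1].

Let $f$ and $g$ be ReLU networks. As in [1], $g$ may be implicit, provided its equations have a solution for every $x\in\mathcal X$. Collect $x$, the neuron outputs of both networks and the constant $1$ into a vector $\mu$ of formal variables. For a neuron with input $s$ and output $p$, both $p$ and $p-s$ are linear forms in $\mu$. These forms and the constant $1$ will be called *positive forms*.

**Definition 3.** A *quadratic-constraint certificate* for (1) expresses $\gamma_x\|x\|_2^2+\gamma-\|f-g\|_2^2$, as a quadratic form in $\mu$, as the sum of

- a positive semi-definite form,
- a non-negative combination of the terms $1-x_i^2$ and of products of two positive forms, and
- a real combination of the complementarity products $p(p-s)$.

The sector and slope constraints of the ReLU are combinations of these terms. Any solution of the matrix inequality behind Theorem 1 of [1] (see [1, Appendix 3]), or of its convex restriction, therefore gives such a certificate.

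Let $n_x=2k$ with $k$ even, let $N=\binom{2k}{k}$, and define

$$f(x)=\frac1N\sum_{|I|=k}h_I(x),\qquad h_I(x)=\phi\Big(\frac1k\sum_{i\in I}x_i\Big), \tag{10}$$

where $I$ ranges over subsets of $\{1,\dots,n_x\}$. This network has $V=1$.

**Proposition 1.** For the network (10) and any ReLU network $g$ with $M\le N/2-n_x-1$, every quadratic-constraint certificate has $\sqrt{n_x\gamma_x+\gamma}\ge2n_x^{-4}$.

*Proof.* Given in Appendix 6. ∎

The worst-case error certified by (1) is $\sqrt{n_x\gamma_x+\gamma}$. Certifying the tolerance $\varepsilon=n_x^{-4}$ in this way thus needs $2^{n_x-O(\log n_x)}$ neurons, whatever the architecture and multipliers. The same tolerance is met with $\exp(O(\log^3n_x))$ neurons by Theorem 1 and with polynomially many by Theorem 2. Classical sampling would also handle this shallow example, so the obstruction lies in the certificate itself.

## Conclusions

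The number of neurons needed to reproduce a ReLU network in the worst case has been bounded in terms of the input dimension and the ratio of path norm to tolerance alone. At fixed depth, the one-hidden-layer rate was recovered up to logarithms for all 1-Lipschitz activations. The dependence on $n_x$ in Theorem 1 is optimal. Whether its quasi-polynomial dependence on $1/\varepsilon$ can be made polynomial remains open.

## Appendices

### Appendix 1: Proof of Lemma 1

*Step 1: delete weak neurons.* Let $q=(I-A^+)^{-1}\kappa$, so that $q=\kappa+A^+q$. Since $h\ge0$, induction over the neurons gives $h\le q\le\mathbf 1$ on $\mathcal X$. Keep the set $\mathcal K=\{i:q_i\ge\delta\}$. Every other neuron has $0\le h_i<\delta$, and is given an identically zero neuron as its counterpart.

From now on, vectors in matrix expressions are restricted to $\mathcal K$, and $P$ is the principal submatrix of $A$ on $\mathcal K$.

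*Step 2: introduce a leak.* Put $w=\mathbf 1-P^+\mathbf 1$, $p_i=\min(1,w_i/\delta)$ and $D=\operatorname{diag}(p)$. Define

$$\tilde y=P\tilde h+c,\qquad\tilde h=D\phi(\tilde y)+(I-D)\tilde y. \tag{11}$$

The claim is that, for $i\in\mathcal K$,

$$|\tilde y_i|\le1,\qquad|\tilde y_i-y_i|\le\delta,\qquad-\delta\le\tilde h_i\le1,\qquad|\tilde h_i-h_i|\le\delta. \tag{12}$$

Suppose (12) holds for the earlier neurons. The first two bounds follow from the normalisation, since deleted neurons have outputs below $\delta$.

Next, $P^-\mathbf 1+\kappa\le w$ gives $\tilde y_i\ge-\delta-w_i$. If $p_i=1$, then $\tilde h_i\ge0$. Otherwise

$$\tilde h_i\ge-(1-w_i/\delta)(\delta+w_i)\ge-\delta.$$

Finally, $\tilde y_i\le\tilde h_i\le\phi(\tilde y_i)\le1$, so

$$h_i-\delta=\max(y_i-\delta,-\delta)\le\tilde h_i\le\phi(\tilde y_i)\le h_i+\delta.$$

This proves (12).

*Step 3: bound the remaining nonlinearity.* For $i\in\mathcal K$,

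$$\big((I-P^+)q\big)_i=\kappa_i+\sum_{j\notin\mathcal K}A^+_{ij}q_j\le1-(|P|\mathbf 1)_i=w_i-(P^-\mathbf 1)_i.$$

Multiply by the non-negative matrix $(I-P^+)^{-1}$, which maps $w$ to $\mathbf 1$. It follows that $Q=(I-P^+)^{-1}P^-\ge0$ satisfies $Q\mathbf 1\le\mathbf 1-q\le(1-\delta)\mathbf 1$. Since $I-|P|=(I-P^+)(I-Q)$ and $p\le w/\delta$,

$$0\le z:=(I-|P|)^{-1}p\le\delta^{-1}(I-Q)^{-1}\mathbf 1\le\delta^{-2}\mathbf 1. \tag{13}$$

*Step 4: eliminate the linear part.* Define

$$R=\big(I-P(I-D)\big)^{-1},\qquad\bar R=\big(I-|P|(I-D)\big)^{-1},\qquad\hat A=RPD,\qquad\bar A=\bar R|P|D.$$

Then (11) reads $\tilde y=\hat A\phi(\tilde y)+Rc$, and the finite Neumann series give $|R|\le\bar R$ and $|\hat A|\le\bar A$. Multiplying

$$|P|D\mathbf 1+\kappa\le\big(I-|P|(I-D)\big)\mathbf 1$$

by $\bar R$ gives $\bar A\mathbf 1+\bar R\kappa\le\mathbf 1$. The ReLU network defined by $\hat A$ and $Rc$ is therefore normalised.

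Let $u=\mathbf 1+|P|z$, so that $\mathbf 1\le u\le T\mathbf 1$ by (13). Multiplying

$$z=p+|P|z=Du+(I-D)|P|z$$

by $|P|$ and solving for $|P|z$ gives $|P|z=\bar Au$. Hence $\bar Au=u-\mathbf 1\le(1-1/T)u$, and

$$\bar A^d\mathbf 1\le\bar A^du\le Te^{-d/T}\mathbf 1\le\delta\mathbf 1.$$

*Step 5: unroll.* Set $y^{[0]}=0$ and $y^{[t]}=\hat A\phi(y^{[t-1]})+Rc$. The stack $(y^{[1]},\dots,y^{[d]})$ is a normalised network of depth at most $d$, and

$$|y^{[d]}-\tilde y|\le\bar A^d|\tilde y|\le\delta\mathbf 1.$$

With (12), this gives $|\phi(y^{[d]}_i)-h_i|\le2\delta$ for $i\in\mathcal K$. The construction uses only matrix products and triangular solves. ∎

### Appendix 2: Proof of Lemma 3

(i) The tangent at $a$ to the convex function $\log(1+e^s)$ is $\chi(a)+\theta(a)s$. Evaluating both at $s=\log d$ gives

$$0\le\chi(a)\le\log(1+d)-\theta(a)\log d\le(1-\theta(a))\log d+1/d.$$

Since $A$ is strictly triangular, $y^\eta$ is smooth in $\eta>0$ and continuous at $\eta=0$. Its derivative $\xi$ satisfies $\xi=A\Theta\xi+A\chi(y^\eta/\eta)$, where $\Theta=\operatorname{diag}\theta(y^\eta/\eta)$. Lemma 2 gives $\|\xi\|_\infty\le\log d+1=\sigma$.

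(ii) Let $\Theta$ be as in (7). The error $\xi=y^\eta-\mathcal N_\eta(z)$ satisfies $\xi=A\Theta\xi+Ar$, where

$$r=\phi_\eta(y^\eta)-\phi_\eta(z)-\Theta(y^\eta-z).$$

The function $\log(1-\theta)$ is 1-Lipschitz. For $|s-z_i|\le\eta/2$, therefore,

$$0\le\phi_\eta''(s)\le\frac{1-\theta(s/\eta)}\eta\le\frac{e^{1/2}(1-\Theta_{ii})}\eta.$$

Taylor's theorem gives $|r_i|\le\frac18e^{1/2}\eta(1-\Theta_{ii})\le0.21\eta(1-\Theta_{ii})$. Lemma 2 now applies with $a'=0$. ∎

### Appendix 3: Proof of Lemma 4

Let $\eta_k=4(1-\frac1{8\sigma})^k$, and let $K$ be the first index with $\eta_K\le\delta/\sigma$. Then

$$K\le1+8\sigma\log(4\sigma/\delta)=O(\log^2(1/\delta)),\qquad\eta_K\ge\frac{7\delta}{8\sigma}.$$

Put

$$\nu=\frac{\eta_K}{100},\qquad\alpha=\frac\nu{8d^2},\qquad\zeta=\frac\nu{20d^2},\qquad n=\Big\lceil\frac{50d^2}{\nu^2}\log\frac2\alpha\Big\rceil.$$

The numbers $d$, $K$, $n$, $1/\eta_K$ and $1/\zeta$ are all at most $\delta^{-C}$.

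*Step 1: a Newton step is an average over paths.* Start at $i_0=i$. From neuron $j$, move to $j'$ with probability $|A_{jj'}|$, and stop with the remaining probability. This gives a path $\omega=(i_0,\dots,i_\tau)$ with $\tau<d$, whose law does not depend on $x$. Let $s_t$ be the product of the signs of its first $t$ weights.

For $\eta\in[\eta_K,4]$ and any real vector $z$, put $a_t=z_{i_t}/\eta$ and $G_t=\prod_{r=1}^t\theta(a_r)$, with $G_0=1$. Define

$$F_\omega(z,x)=c_{i_0}(x)+\sum_{t=1}^\tau s_t\big[\eta G_{t-1}\chi(a_t)+G_tc_{i_t}(x)\big]. \tag{14}$$

By (7), $\mathcal N_\eta(z)=\sum_{t\ge0}(A\Theta)^t\big(c+\eta A\chi(z/\eta)\big)$. Expanding the matrix products gives

$$\mathbb E_\omega F_\omega(z,x)=\mathcal N_\eta(z)_i. \tag{15}$$

Moreover $|F_\omega|\le4d$, because $\eta\chi\le3$ and $|c_j|\le1$.

*Step 2: realise $F_\omega$ in three layers.* With $\operatorname{sq}(a)=\min(a^2/4,1)$, use the identities

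$$G_t=\exp\Big(-\sum_{r=1}^t\big[\phi(-a_r)+\log(1+e^{-|a_r|})\big]\Big),$$

$$uv=\operatorname{sq}(u+v)-\operatorname{sq}(u-v)\qquad(|u|,|v|\le1).$$

The four functions $\log(1+e^{-|a|})$, $\chi(a)$, $e^{-|a|}$ and $\operatorname{sq}(a)$ are 1-Lipschitz with values in $[0,1]$. Each varies by at most $\zeta$ on each of the half-lines $|a|\ge2/\zeta$. For $\chi$, these facts follow from $\chi'(a)=-a\theta'(a)$ and $\chi(a)\le(1+|a|)e^{-|a|}$.

Interpolate each function linearly on $[-2/\zeta,2/\zeta]$ with mesh at most $\zeta$, and extend by constants. The interpolant is a one-hidden-layer ReLU network with $O(\zeta^{-2})$ neurons. It is 1-Lipschitz, takes values in $[0,1]$ and has error at most $\zeta$ on $\mathbb R$.

Substituting the interpolants into (14) gives a network $\tilde F_\omega$ with three hidden layers: one for the functions of $a_t$, one for the exponentials and one for the products. Signals needed later are carried forward using $s=\phi(s)-\phi(-s)$.

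The approximate sums in the exponent are non-negative, so each $G_t$ is computed within $d\zeta$. Each product is then computed within $(d+3)\zeta$. For all $z$ and all $x\in\mathcal X$, it follows that

$$|\tilde F_\omega-F_\omega|\le5d(d+3)\zeta\le\nu,\qquad|\tilde F_\omega|\le5d.$$

The network $\tilde F_\omega$ has $O(d\zeta^{-2})$ neurons and Lipschitz constant $O(d^2/\eta_K)$ in $(z,x)$.

*Step 3: nest the steps.* Let $Z_{0,i}$ be the constant $y_i^{\eta_0}(0)$. For $k\ge1$, let $Z_{k,i}(x)$ be the average of $n$ independent copies of $\tilde F_\omega(z,x)$ at $\eta=\eta_k$. In each copy, $\omega$ is a fresh path from $i$, and the $z_j=Z_{k-1,j}(x)$ are fresh networks independent of $\omega$. Only those with $j$ on the path need to be built.

The claim is that, for every $i$, every $x\in\mathcal X$ and $0\le k\le K$,

$$\mathbb P\big(|Z_{k,i}(x)-y_i^{\eta_k}(x)|>\eta_k/4\big)\le\alpha. \tag{16}$$

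Since $\phi_\eta$ is 1-Lipschitz, induction over the neurons gives $|y_i^\eta(x)-y_i^\eta(0)|\le1=\eta_0/4$. This is the case $k=0$.

Suppose (16) holds for $k-1$, and fix $x$. Form $z^\circ$ from $z$ by replacing $z_j$ with $y_j^{\eta_{k-1}}$ whenever the two differ by more than $\eta_{k-1}/4$. By Lemma 3(i) and $\eta_k\ge\frac78\eta_{k-1}$,

$$\|z^\circ-y^{\eta_k}\|_\infty\le\frac{\eta_{k-1}}4+\frac{\eta_{k-1}}8\le\frac{\eta_k}2.$$

Conditioning on $z$ and using (15) and Lemma 3(ii) gives

$$|\mathbb EF_\omega(z^\circ,x)-y_i^{\eta_k}|\le0.21\eta_k.$$

Conditioning instead on $\omega$ shows that $F_\omega(z,x)\ne F_\omega(z^\circ,x)$ with probability at most $d\alpha$. Their means thus differ by at most $8d^2\alpha=\nu$. Replacing $F_\omega$ by $\tilde F_\omega$ changes the mean by at most another $\nu$.

By Hoeffding's inequality, the average of $n$ independent variables in $[-5d,5d]$ is within $\nu$ of its mean, except with probability $2\exp(-n\nu^2/(50d^2))\le\alpha$. Since $0.21\eta_k+3\nu\le\eta_k/4$, (16) follows.

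*Step 4: conclusion.* Take $Z_i=Z_{K,i}$. Lemma 3(i) gives $|y_i^{\eta_K}-y_i|\le\delta$, so $|Z_i-y_i^{\eta_K}|\le7d$ always. By (16),

$$\mathbb E|Z_i(x)-y_i(x)|\le\eta_K/4+7d\alpha+\delta\le2\delta.$$

The network $Z_{k,i}$ has $3k$ hidden layers. Carrying the values $c_{i_t}(x)$ up from the input costs at most $6kd$ neurons per path. If $S_k\ge1$ bounds both the size and the Lipschitz constant at stage $k$, one may therefore take $S_0=1$ and

$$S_k=Cn\big(d^2\eta_K^{-1}S_{k-1}+d\zeta^{-2}+Kd\big)\le\delta^{-C}S_{k-1}.$$

Hence $S=S_K\le\delta^{-CK}=\exp(O(\log^3(1/\delta)))$. ∎

### Appendix 4: Proof of Theorem 1

Let $\mathcal G\subset\mathcal X$ be a grid of $\lceil(1+S)/\delta\rceil^{n_x}$ points with covering radius at most $\delta/(1+S)$. Set

$$u=\log(|\mathcal G|/\rho),\qquad m=\big\lceil25d^2\delta^{-2}(1+\sqrt{2u})^2\big\rceil. \tag{17}$$

By (5) and Lemmas 1 and 4, $\|\mathbb Eg(x)-f(x)\|_2\le4\delta V$ for every $x\in\mathcal X$.

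For fixed $x$, the vectors $e_{i_r}\phi(Z^{(r)}(x))$ are independent and have norm at most $5d$. The variable $\|g(x)-\mathbb Eg(x)\|_2/V$ therefore has mean at most $5d/\sqrt m$, and changes by at most $10d/m$ when one summand changes. By McDiarmid's bounded-differences inequality, it exceeds $5d(1+\sqrt{2u})/\sqrt m\le\delta$ with probability at most $e^{-u}$.

With probability at least $1-\rho$, then, $\|f-g\|_2\le5\delta V$ on all of $\mathcal G$. The map $f$ is $V$-Lipschitz and $g$ is $VS$-Lipschitz, so $\|f-g\|_2\le6\delta V=\varepsilon V$ on $\mathcal X$.

The network $g$ has $3K+1$ hidden layers and at most $m(S+1)$ neurons. Since $u\le Cn_x\log^3(1/\varepsilon)+\log(1/\rho)$, this gives (8). Apart from Lemma 1 and one forward pass to find $y^{\eta_0}(0)$, the algorithm only draws paths and writes down the corresponding weights, which gives the running time. ∎

### Appendix 5: Proof of Theorem 2

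Let $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. If $\|X\|_{\psi_2}\le\beta$, then $|\mathbb EX|\le\beta$ and $\mathbb P(|X|>t\beta)\le2e^{-t^2}$. The norm of a mixture is at most the largest norm of its components. For independent $X_r$, [22, Proposition 2.6.1 and Lemma 2.6.8] give

$$\Big\|\sum_r(X_r-\mathbb EX_r)\Big\|_{\psi_2}^2\le C\sum_r\|X_r\|_{\psi_2}^2. \tag{18}$$

*Construction.* Use the form (4)–(5) and fix an integer $J\ge1$. Random networks $H_{i,j}$ approximating $h_i$ are defined layer by layer for $0\le j\le J$, with $H_{i,-1}=0$. In the first layer, $H_{i,j}=h_i$.

Given scalar or vector coefficients $a=(a_u)$ on layer $k$ with $\sum_u\|a_u\|_2\le1$, let

$$\Sigma_j[a]=\sum_{t=0}^j4^{t-j}\sum_{r=1}^{4^{j-t}}\Delta_{t,r},\qquad\Delta_{t,r}=\frac{a_u}{\|a_u\|_2}(H_{u,t}-H_{u,t-1}).$$

Independently for each $(t,r)$, the neuron $u$ is drawn with probability $\|a_u\|_2$ and fresh networks are used. With the remaining probability, $\Delta_{t,r}=0$. For $i$ in layer $k+1$, where $c_i$ is constant, put

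$$H_{i,j}=\phi_i\big(c_i+\Sigma_j[A_{i,:}]\big).$$

Finally, put $g=b^l+V\Sigma_J[(\pi_ue_u)_u]$. Each $\phi_i$ is realised by one neuron with activation $\phi$.

*Size.* By induction, $H_{i,j}$ in layer $k$ has at most $(2J+3)^{k-1}4^j$ neurons and Lipschitz constant at most $(2J+3)^{k-1}$. Indeed, $\Sigma_j$ has at most $J+1$ levels, and level $t$ averages $4^{j-t}$ differences of two networks of level at most $t$. Likewise $M\le(2J+3)^l4^J$, and $g$ is $V(2J+3)^l$-Lipschitz.

*Error at a fixed input.* Suppose that in layer $k$

$$\|H_{u,j}(x)-h_u(x)\|_{\psi_2}\le E_k2^{-j}\qquad(0\le j\le J),$$

with $E_k\ge1$. This holds with $E_1=1$, and it extends to $j=-1$ because $|h_u|\le1$. For any unit vector $w$, it follows that $\|w^T\Delta_{t,r}\|_{\psi_2}\le3E_k2^{-t}$.

By (18), the centred part of $w^T\Sigma_j[a]$ has squared norm at most

$$C\sum_{t=0}^j4^{t-j}\cdot9E_k^24^{-t}=9C(j+1)E_k^24^{-j}.$$

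The mean of $\Sigma_j[a]$ telescopes to $\sum_ua_u\mathbb EH_{u,j}$, which is within $E_k2^{-j}$ of $\sum_ua_uh_u$. Since $\phi_i$ is 1-Lipschitz, one may take $E_{k+1}=C\sqrt J\,E_k$. At the output,

$$\|w^T(g(x)-f(x))\|_{\psi_2}\le V(C\sqrt J)^l2^{-J}.$$

*Uniform error.* Take a grid in $\mathcal X$ with $(2^J(2J+3)^l)^{n_x}$ points and covering radius $2^{-J}(2J+3)^{-l}$. Take also a $\frac12$-net of the unit sphere in $\mathbb R^{n_f}$ with at most $5^{n_f}$ points. Apply the tail bound with $t^2=C\bar nlJ$ to every pair. The union bound and the Lipschitz estimates show that, with probability at least $1-\rho$,

$$\sup_{x\in\mathcal X}\|f(x)-g(x)\|_2\le V2^{-J}\sqrt{\bar n}\,(C_1J)^{(l+1)/2},$$

where $C_1\ge1$ is an absolute constant.

Choose the least $J\ge1$ with $4^J\ge\bar n\varepsilon^{-2}(C_1J)^{l+1}$, so that this bound is at most $\varepsilon V$. Minimality gives $4^J\le4\bar n\varepsilon^{-2}(C_1J)^{l+1}$, and hence $M\le\bar n\varepsilon^{-2}(CJ)^{2l+1}$. Because

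$$(l+1)\log(C_1J)\le(l+1)\log\big(C_1(l+1)\big)+J$$

and $\log4>1$, the chosen $J$ is at most $C\log(\bar n/\varepsilon)+Cl\log(2l)$. This proves (9). ∎

### Appendix 6: Proof of Proposition 1

Evaluate both networks on $\{-1,1\}^{n_x}$, and regard each entry of $\mu$ as an element of $L^2$ of the uniform measure. Let $\mathcal U$ be the span of $1$, the $x_i$ and the neuron outputs of $g$, so that $\dim\mathcal U\le N/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and put $r_I=h_I-\Pi h_I$.

*The certified error is at least the mean residual.* Adjoin a unit vector $\xi$ orthogonal to $L^2$. Replace each $h_I$ by $\Pi h_I+\|r_I\|\xi$, leaving the other entries of $\mu$ unchanged. The identity in Definition 3 remains valid when variables are replaced by vectors and products by inner products, and its positive semi-definite part remains non-negative.

Before the replacement, each positive form is a non-negative function of the type $u$ or $u+r_I$, with $u\in\mathcal U$. The inner product of two such forms changes only through the replacement of $\langle r_I,r_{I'}\rangle$ by $\|r_I\|\|r_{I'}\|$. This is never a decrease, and it is no change when $I=I'$.

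Products of positive forms thus stay non-negative, while the complementarity products and the terms $1-x_i^2$ stay zero. Taking the $\xi$-component of the modified $f-g$ gives

$$\sqrt{n_x\gamma_x+\gamma}\ge\frac1N\sum_I\|r_I\|. \tag{19}$$

*The residuals are large.* This is a linear-width argument in the spirit of [4]. The functions $w_I=\prod_{i\in I}x_i$ with $|I|=k$ are orthonormal, and $\langle h_I,w_{I'}\rangle=0$ for $I'\ne I$.

To compute $\beta=\langle h_I,w_I\rangle$, average first over two coordinates in $I$, and let $s$ be the sum of the other $k-2$. As $s$ is even,

$$\frac{\phi(s+2)-2\phi(s)+\phi(s-2)}{4k}$$

equals $1/(2k)$ if $s=0$ and vanishes otherwise. When $s=0$, the product of those $k-2$ coordinates is $(-1)^{k/2-1}$. Zero is the most likely of the $k-1$ values of $s$, so $|\beta|\ge1/(2k^2)$.

The $N\times N$ matrix $[\langle r_I,w_{I'}\rangle]$ differs from $\beta$ times the identity by a matrix of rank at most $N/2$. Its squared Frobenius norm is therefore at least $\beta^2N/2$. Bessel's inequality and $\|r_I\|\le1$ now give

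$$\frac1N\sum_I\|r_I\|\ge\frac1N\sum_I\|r_I\|^2\ge\frac{\beta^2}2\ge\frac1{8k^4}=\frac2{n_x^4}.$$

Together with (19), this proves the proposition. ∎
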